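\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\title{Sharp Iteration Complexity of Multi-Token Random-Walk Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-token random walk (RW) learning, $m$ tokens move over $N$ nodes and communicate only when they meet. Yeh and Chen recently proved lower bounds for this model on complete graphs, with a network factor of order $1+N/m$ and no matching algorithm. In this work, we determine the iteration complexity of their model. For all $N\ge3$ and $m\ge1$, and for non-convex, convex, and strongly convex objectives, it equals the centralized complexity times
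$\tau=\frac Nm\ln N+\frac{\ln m}{\ln(1+m/N)}$,
up to universal constants. For convex and strongly convex objectives the leading constant is exactly one as $\tau$ grows and the target error $\epsilon$ vanishes. For $m\le N$, this raises all three earlier bounds by a factor of order $\ln N$, and it raises the non-convex dependence on $\epsilon$ from $\epsilon^{-1/2}$ to $\epsilon^{-1}$. The result follows from a characterization that holds on every graph and along every trajectory, and that is exact for convex objectives.
\end{abstract}

\section{Introduction}

Random-walk (RW) methods solve a learning problem over a network without a server. A token carries the model from node to node and updates it with the data it finds there~\cite{johansson,mao}. Several tokens can visit more nodes per iteration, but what one of them learns helps the others only after it has been passed on. Hendrikx~\cite{hendrikx} gave a framework for designing algorithms with several tokens.

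Lower bounds for such methods go back to Even~\cite{even}, who adapted the distributed black-box model of Scaman et al.~\cite{scaman} to one token and obtained bounds proportional to the hitting time. Yeh and Chen~\cite{yeh} extended that model to $m$ tokens that pool their information at meetings. On the complete graph with $N$ nodes, they proved lower bounds with a network factor of order $1+N/m$, and they proposed general topologies as an open direction. To our knowledge, these are the best bounds available for their model. Both~\cite{even} and~\cite{yeh} impose regularity on the global objective only. In the different setting of time-varying consensus networks, Yarmoshik and Klimenko~\cite{yarmoshik} showed that nonuniform local regularity can cost a logarithmic factor.

The argument in~\cite{yeh} charges each optimization step the time until any token visits one designated node. This leaves out two costs. New information has to spread among the tokens, and a step may require every node. We show that both costs are unavoidable and that together they determine the complexity. We make two contributions.
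\begin{enumerate}
\item \textbf{Matching bounds on complete graphs.} We prove upper and lower bounds of the same order for every $N\ge 3$ and $m\ge1$ and all three objective classes. For the two convex classes we also find the leading constant. The bounds hold for individual tokens and for the best-token and mean-token losses.
\item \textbf{A characterization on every graph.} We define the \emph{level} of a token, an integer determined by the trajectories alone. In the worst case, a token of level $k$ is as accurate as a centralized method after $k$ gradient evaluations. This is exact for convex objectives, asymptotically exact for strongly convex ones, and true up to constants for non-convex ones.
\end{enumerate}

Our proofs use several known ingredients. The non-convex hard function, its soft projection, and the idea of a robust zero-chain are due to Carmon et al.~\cite{carmon}. Our convex hard functions are robust variants of those of Drori~\cite{drori} and Drori and Taylor~\cite{droritaylor}. Our algorithms simulate gradient descent and the optimal centralized methods of~\cite{kim,item}. Huq et al.~\cite{huq} determined the time for random walkers on a complete graph to broadcast one message, and for $m$ proportional to $N$ their answer agrees with $\tau$ to leading order. The new steps are a decomposition of the objective that makes every node necessary for every step, and a sharp analysis of the resulting sequence of $N$-message exchanges.

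\section{Problem Formulation}

\subsection{Network Model}
The network is a connected graph on $\cV=[N]=\{1,\dots,N\}$, with $N\ge3$. Token $i\in[m]$ is at node $v_t^{(i)}$ in iteration $t=0,1,\dots$. The tokens start at independent uniform nodes and move independently according to an irreducible transition matrix $P$. On the complete graph, $P(u,v)=1/(N-1)$ for $u\ne v$. We write $\cC_t^{(i)}=\{j:v_t^{(j)}=v_t^{(i)}\}$.

\subsection{Objective Classes}
Node $u$ holds a function $f_u:\R^d\to\R$ with Lipschitz gradient. The goal is to minimize $f=\frac1N\sum_u f_u$ from the common initial point $0$. The dimension is unrestricted. We keep the assumption of~\cite{even,yeh}.

\begin{assumption}\label{as:smooth}
The global objective $f$ is $L$-smooth.
\end{assumption}

Let $x^\star$ be a minimizer of $f$. For each class we specify an error, a normalized accuracy $\bar\epsilon$, and a quantity $Q$ that measures the centralized complexity.

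\paragraph{Non-convex} Here $f(0)-f(x^\star)\le\Delta$, the error is $\|\nabla f(x)\|^2$, and
\[
\bar\epsilon=\epsilon/(L\Delta),\qquad Q=L\Delta/\epsilon .
\]
\paragraph{Convex} Here $\|x^\star\|\le B$, the error is $f(x)-f(x^\star)$, and
\[
\bar\epsilon=\epsilon/(LB^2),\qquad Q=\sqrt{LB^2/\epsilon}.
\]
\paragraph{Strongly convex} In addition, $f$ is $\mu$-strongly convex with $\kappa=L/\mu\ge2$. With $\rho=1-\kappa^{-1/2}$, we set
\[
\bar\epsilon=\frac{\epsilon}{\mu B^2},\qquad
Q=\frac{\ln(1/\bar\epsilon)}{2\ln(1/\rho)}=\Theta\Big(\sqrt\kappa\ln\frac1{\bar\epsilon}\Big).
\]

\subsection{Multi-token Procedures and Convergence Time}
\begin{definition}[Black-box procedure~\cite{even,yeh}]\label{def:bb}
Each token has a memory, initially $\cM_0^{(i)}=\{0\}$. Iteration $t$ consists of a local step and an exchange:
\begin{align*}
\widetilde\cM_{t+1}^{(i)}&=\spn\big\{x,\nabla f_{v_t^{(i)}}(x):x\in\cM_t^{(i)}\big\},\\
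\cM_{t+1}^{(i)}&=\spn\textstyle\bigcup_{j\in\cC_t^{(i)}}\widetilde\cM_{t+1}^{(j)}.
\end{align*}
The output of token $i$ at time $t$ is a point $x_t^{(i)}\in\cM_t^{(i)}$.
\end{definition}

Let $T_\epsilon^{(i)}$ be the first $t$ at which $x_t^{(i)}$ has error at most $\epsilon$. The iteration complexity of a class is
\begin{equation}\label{eq:minimax}
\cT_\epsilon=\inf_{\text{procedures}}\ \sup_{\{f_u\}}\ \E\big[T_\epsilon^{(i)}\big].
\end{equation}
By symmetry it does not depend on $i$. The letters $c,C,\epsilon_0$ denote positive universal constants, whose values may change between occurrences.

\section{Optimal Convergence Time on a Complete Graph}

The network enters our bounds through
\begin{equation}\label{eq:tau}
\tau=\tau(N,m)\triangleq\frac Nm\ln N+\frac{\ln m}{\ln(1+m/N)} .
\end{equation}
The first term accounts for visiting every node, and the second for spreading information to most tokens.

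\begin{theorem}[$m$-token complexity]\label{thm:main}
Consider Definition~\ref{def:bb} under Assumption~\ref{as:smooth} on the complete graph, with any $N\ge3$ and $m\ge1$.
\begin{enumerate}
\item For each of the three classes and all $\bar\epsilon\le\epsilon_0$,
\begin{equation}\label{eq:order}
c\,\tau Q\le\cT_\epsilon\le C\,\tau Q .
\end{equation}
\item For convex $f$,
\begin{equation}\label{eq:cvx}
\cT_\epsilon=(1+o(1))\,\tau\sqrt{LB^2/\epsilon}.
\end{equation}
\item For strongly convex $f$,
\begin{equation}\label{eq:scvx}
\cT_\epsilon=(1+o(1))\,\tau\,\frac{\ln(\mu B^2/\epsilon)}{-2\ln(1-\kappa^{-1/2})}.
\end{equation}
\end{enumerate}
In \eqref{eq:cvx} and \eqref{eq:scvx}, $\tau\to\infty$ and $\bar\epsilon\to0$ at arbitrary relative speeds, and the convergence is uniform in $\kappa\ge2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}, which builds on Theorem~\ref{thm:path} below.
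\end{proof}

\begin{remark}
By \eqref{eq:taubounds}, $\tau\to\infty$ exactly when $N\to\infty$ and $m\le N^{1+o(1)}$. If $m\ge N^{1+a}$ with $a>0$, then $\tau\le1+2/a$.
\end{remark}

\begin{table}[t]
\centering
\caption{Iteration complexity for $m=o(N)$ and $\bar\epsilon\to0$.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
Objective & Yeh and Chen~\cite{yeh} & Theorem~\ref{thm:main}\\
\hline
Non-convex & $\Omega(\frac Nm\sqrt Q)$ & $\Theta(\frac Nm Q\ln (Nm))$\\
Convex & $\Omega(\frac NmQ)$ & $\sim\frac NmQ\ln(Nm)$\\
Strongly convex & $\Omega(\frac NmQ)$ & $\sim\frac NmQ\ln(Nm)$\\
\hline
\end{tabular}
\end{table}

We draw three conclusions from Theorem~\ref{thm:main}.
\begin{compactenum}[(i)]
\item Since $\tau\ge\max\{1,N/m\}$, the lower bounds are never of smaller order than those of~\cite[Theorem~1]{yeh}. For $m\le N$ they gain a factor of order $\ln N$. In the non-convex case they gain a further factor $\sqrt{L\Delta/\epsilon}$ for every $m$ (see Table~\ref{tab}).
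\item The bounds in~\cite{yeh} suggested that the ratio $N/m$ governs performance. In the worst case this ratio is not enough: at fixed $N/m$, the complexity grows like $\ln N$.
\item For the two convex classes and $m=o(N)$, the optimal speedup over one token is $(1+o(1))\,m\ln N/\ln(Nm)$. For $m=N^a$ with $0<a<1$, it is asymptotic to $m/(1+a)$.
\end{compactenum}

\subsection{Best-Token and Mean-Token Losses}
Following~\cite{yeh}, let $T_\epsilon^{\rm best}$ and $T_\epsilon^{\rm mean}$ be the first times at which the minimum and the average, respectively, of the $m$ errors is at most $\epsilon$.

\begin{corollary}\label{cor:best}
Theorem~\ref{thm:main} remains true when $T_\epsilon^{(i)}$ in \eqref{eq:minimax} is replaced by $T_\epsilon^{\rm best}$ or $T_\epsilon^{\rm mean}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Convex Local Objectives}
Our hard instances use the full freedom of Assumption~\ref{as:smooth}. Their local functions need not be convex, and their local smoothness constants may be much larger than $L$. The cost of spreading information does not rely on this. Let
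\[
\tau_0\triangleq\frac Nm+\frac{\ln m}{\ln(1+m/N)}.
\]

\begin{proposition}\label{prop:quad}
On the complete graph, for the two convex classes and $\bar\epsilon\le\epsilon_0$, there are convex quadratic local functions on $\ell^2$ for which every procedure has $\E[T_\epsilon^{\rm best}]\ge c\,\tau_0Q$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:quad}.
\end{proof}

If $m\ge N^a$ with $a>0$, then $\tau\le(1+1/a)\tau_0$. In this range, convex quadratics already attain the order in \eqref{eq:order}.

\section{Convergence Time on a General Graph}

We now describe what a token can know in terms of the trajectories alone. A \emph{share} is a pair $(j,u)$ with $j\ge1$ and $u\in\cV$. It represents the contribution of node $u$ to the $j$-th full gradient.

\begin{definition}[Levels]\label{def:level}
Token $i$ holds a set of shares $\cH_t^{(i)}$, with $\cH_0^{(i)}=\emptyset$. Its level $k_t^{(i)}$ is the largest $k\ge0$ such that $[k]\times\cV\subseteq\cH_t^{(i)}$. The sets evolve by
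\begin{equation}\label{eq:shares}
\cH_{t+1}^{(i)}=\bigcup_{j\in\cC_t^{(i)}}\Big(\cH_t^{(j)}\cup\big\{(k_t^{(j)}+1,\,v_t^{(j)})\big\}\Big).
\end{equation}
Let $S_K^{(i)}$ be the first $t$ with $k_t^{(i)}\ge K$.
\end{definition}

Define $\psi_0=0$ and
\[
\psi_{k+1}=1+\sqrt{1+\psi_k^2},\qquad \theta_k=\tfrac12\Big(1+\sqrt{1+2\psi_k^2}\Big).
\]
For the non-convex, convex, and strongly convex classes, respectively, set
\begin{align*}
&K^-=\lfloor Q/7344\rfloor,\qquad K^+=\lceil2Q\rceil;\\
&K^-=K^+=\min\{k:LB^2/(2\theta_k^2)\le\epsilon\};\\
&K^-=\Big\lceil\frac{\ln(1/(2\bar\epsilon))}{2\ln(1/\rho)}\Big\rceil,\qquad K^+=\lceil Q\rceil+2\lceil\sqrt\kappa\,\rceil .
\end{align*}

\begin{theorem}[Pathwise characterization]\label{thm:path}
Fix a class and $\bar\epsilon\le\epsilon_0$. The following statements hold simultaneously for all graphs on $\cV$, all $m$, and all trajectories.
\begin{enumerate}
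\item There is one instance in the class on which every point of $\cM_t^{(i)}$ has error greater than $\epsilon$ whenever $t<S_{K^-}^{(i)}$.
\item There is one procedure for which, on every instance in the class, $x_t^{(i)}$ has error at most $\epsilon$ whenever $t\ge S_{K^+}^{(i)}$. Each token stores $O(N)$ vectors and evaluates at most one local gradient per iteration.
\end{enumerate}
In particular, $\cT_\epsilon=\E[S_{K^+}^{(i)}]$ exactly for the convex class.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

\begin{corollary}\label{cor:graphs}
For each class and $\bar\epsilon\le\epsilon_0$, the following hold.
\begin{enumerate}
\item If the stationary distribution of $P$ is uniform, then $\cT_\epsilon\ge c\,\tau_0Q$.
\item If $m=1$, then $\cT_\epsilon=\Theta(t_{\rm cov}Q)$, where $t_{\rm cov}$ is the expected number of iterations needed to visit all nodes from the worst starting node.
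\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:graphs}.
\end{proof}

The first part extends and strengthens the bounds of~\cite{yeh} on every topology with uniform Metropolis--Hastings sampling. Among these topologies, the complete graph is therefore order-optimal when $m\ge N^a$ for a fixed $a>0$. The second part replaces the hitting time in~\cite[Theorem~1]{even} by the cover time, which is tight.

\section{Conclusion}
We determined the iteration complexity of the multi-token black-box model of Yeh and Chen. In the worst case, tokens must assemble full gradients one after another, and on a complete graph each gradient costs $(1+o(1))\tau$ iterations. Our lower bounds concern the span-based procedures of Definition~\ref{def:bb}. The leading constant for non-convex objectives remains open, as does the sharp complexity when each local function is required to be convex or $L$-smooth.

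\begin{thebibliography}{99}
\bibitem{johansson} B. Johansson, M. Rabi, and M. Johansson, ``A simple peer-to-peer algorithm for distributed optimization in sensor networks,'' in \emph{IEEE CDC}, 2007.
\bibitem{mao} X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed, and W. Yin, ``Walkman: A communication-efficient random-walk algorithm for decentralized optimization,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020.
\bibitem{hendrikx} H. Hendrikx, ``A principled framework for the design and analysis of token algorithms,'' in \emph{AISTATS}, 2023.
\bibitem{even} M. Even, ``Stochastic gradient descent under Markovian sampling schemes,'' in \emph{ICML}, 2023.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{ICML}, 2017.
\bibitem{yeh} T. Yeh and X. Chen, ``Multi-token random-walk learning via meeting-triggered information exchange,'' arXiv:2610.14716, 2026.
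\bibitem{yarmoshik} D. Yarmoshik and M. Klimenko, ``A communication complexity lower bound for nonuniformly convex consensus optimization,'' arXiv:2606.12675, 2026.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol.~184, 2020.
\bibitem{drori} Y. Drori, ``The exact information-based complexity of smooth convex minimization,'' \emph{J. Complexity}, vol.~39, 2017.
\bibitem{droritaylor} Y. Drori and A. Taylor, ``On the oracle complexity of smooth strongly convex minimization,'' \emph{J. Complexity}, vol.~68, 2022.
\bibitem{kim} D. Kim and J. A. Fessler, ``Optimized first-order methods for smooth convex minimization,'' \emph{Math. Program.}, vol.~159, 2016.
\bibitem{item} A. Taylor and Y. Drori, ``An optimal gradient method for smooth strongly convex minimization,'' \emph{Math. Program.}, vol.~199, 2023.
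\bibitem{huq} R. Huq, B. Kami\'nski, A. Mashatan, P. Pra{\l}at, and P. Szufel, ``On broadcasting time in the model of travelling agents,'' arXiv:2003.08501, 2020.
\bibitem{whitney} A. Daniilidis, M. Haddou, E. Le Gruyer, and O. Ley, ``Explicit formulas for $C^{1,1}$ Glaeser--Whitney extensions of 1-Taylor fields in Hilbert spaces,'' \emph{Proc. Amer. Math. Soc.}, vol.~146, 2018.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol.~199, 2023.
\bibitem{nesterov} Y. Nesterov, \emph{Lectures on Convex Optimization}. Springer, 2018.
\end{thebibliography}

\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm:path}}\label{app:path}

We first prove the upper bound. We then show how to distribute a suitable objective over the nodes so that the levels control the memories, and we construct such an objective for each class. Throughout we use
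\begin{equation}\label{eq:sandwich}
[k_t^{(i)}]\times\cV\ \subseteq\ \cH_t^{(i)}\ \subsetneq\ [k_t^{(i)}+1]\times\cV,
\end{equation}
which follows from \eqref{eq:shares} by induction.

\subsection{Simulating a Centralized Method}
Take a deterministic method that queries $\nabla f$ at $y_0=0,y_1,\dots,y_{K^+-1}$, with each query and the final output in the span of the earlier gradients. A token of level $k<K^+$ stores the state of the method after $k$ gradients. It also stores the vector $\nabla f_u(y_k)$, labeled by $u$, for each share $(k+1,u)$ that it holds. At node $v$ it adds $\nabla f_v(y_k)$.

Tokens at the same node adopt their most advanced state and pool the local gradients belonging to that state. If all $N$ are present, they average them and advance the method. This respects Definition~\ref{def:bb} and follows \eqref{eq:shares}, so every token of level at least $K^+$ has the final output. It remains to choose a method with error at most $\epsilon$.

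For non-convex $f$, gradient descent with stepsize $1/L$ gives $\min_{j<K^+}\|\nabla f(y_j)\|^2\le2L\Delta/K^+\le\epsilon$. We output the best $y_j$.

For convex $f$, the optimized gradient method with $k$ gradients has objective gap at most $L\|y_0-x^\star\|^2/(2\theta_k^2)$~\cite{kim}. We take $k=K^+$. Note that
\begin{equation}\label{eq:theta}
\psi_k\ge k,\qquad \psi_k/k\to1,\qquad 2\theta_k^2=\psi_k^2+2\theta_k .
\end{equation}

For strongly convex $f$, the method of~\cite[Theorem~3 and its proof]{item} uses $k$ gradients to produce $z_k$ with $\|z_k-x^\star\|^2\le B^2/(1+A_k/\kappa)$, where $A_k\ge k^2$ and $A_{k+1}\ge A_k/\rho^2$. For $k=\lceil\sqrt\kappa\rceil+\lceil Q\rceil$ we get $A_k/\kappa\ge\rho^{-2Q}=\mu B^2/\epsilon$, and hence $\|z_k-x^\star\|^2\le\epsilon/\mu$. By \eqref{eq:theta}, another $\lceil\sqrt\kappa\rceil$ steps of the optimized gradient method give a gap of at most $L\epsilon/(\mu\kappa)=\epsilon$.

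\subsection{Prescribing Normal Derivatives on Hyperplanes}
We use the following special case of the Whitney--Glaeser extension theorem; see~\cite{whitney}. Let $X\subseteq\R^d$ and $z:X\to\R^d$. Suppose that for some $M$ and all $x,y\in X$,
\begin{equation}\label{eq:whitney}
\|z(x)-z(y)\|\le M\|x-y\|,\qquad|\ip{z(x)}{y-x}|\le M\|x-y\|^2 .
\end{equation}
Then there is $h:\R^d\to\R$ with Lipschitz gradient such that $h=0$ and $\nabla h=z$ on $X$.

\begin{lemma}\label{lem:normal}
Let $\nu_1,\dots,\nu_d$ be a basis of $\R^d$, and let $\phi_1,\dots,\phi_d:\R^d\to\R$ be Lipschitz. There is a function $g$ with Lipschitz gradient such that, for every $a\in[d]$,
\[
\ip{\nu_a}{\nabla g(x)}=\phi_a(x)\quad\text{whenever }\ip{\nu_a}{x}=0 .
\]
\end{lemma}
\begin{proof}
For nonempty $A\subseteq[d]$, let $W_A=\{x:\ip{\nu_a}{x}=0\text{ for all }a\in A\}$. Call $g$ \emph{correct for $A$} if the identity holds for all $a\in A$ and $x\in W_A$. List the sets $A$ in order of non-increasing size. Starting from $g=0$, we make $g$ correct for one set at a time. Correctness for the singletons is the claim.

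Suppose that $g$ is correct for all sets before $A$. For $x\in W_A$, let $z(x)$ be the unique vector in $W_A^\perp=\spn\{\nu_a:a\in A\}$ with
\[
\ip{\nu_a}{z(x)}=\phi_a(x)-\ip{\nu_a}{\nabla g(x)},\qquad a\in A .
\]
The map $z$ is Lipschitz. If $A'$ precedes $A$, then $A\cup A'$ is strictly larger than $A$, so it also precedes $A$. Hence $z$ vanishes on $W_{A\cup A'}=W_A\cap W_{A'}$. On $W_A$, the distances to $W_A\cap W_{A'}$ and to $W_{A'}$ are seminorms with the same kernel, so they are equivalent. Thus, for some $M$,
\begin{equation}\label{eq:cross}
\|z(x)\|\le M\|x-y\|\qquad\text{for all }x\in W_A,\ y\in W_{A'} .
\end{equation}

Extend $z$ by zero to all earlier subspaces $W_{A'}$, and let $X$ be their union with $W_A$. For two points of $W_A$, condition \eqref{eq:whitney} holds because $z$ is Lipschitz and orthogonal to $W_A$. For one point of $W_A$ and one of an earlier subspace, it follows from \eqref{eq:cross}. For the remaining pairs it is trivial. With $h$ from the extension theorem, $g+h$ is correct for $A$ and remains correct for all earlier sets.
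\end{proof}

\subsection{Making Every Node Necessary}
Let $e_1,\dots,e_d$ be the standard basis, and fix $n\le d$. For $0\le k<n$ and $\delta\ge0$, define the closed cone
\[
\cK_k(\delta)=\{x\in\R^d:|x_j|\le\delta\|x\|\text{ for all }k<j\le n\}.
\]
These cones increase with $k$ and with $\delta$. For $\delta>0$, we call a function $f$ with Lipschitz gradient an \emph{$(n,\delta)$-chain} if
\begin{equation}\label{eq:chain}
\nabla f(x)\in\spn\{x,e_1,\dots,e_{k+1}\}\qquad\text{for all }0\le k<n\text{ and }x\in\cK_k(\delta).
\end{equation}

\begin{lemma}\label{lem:lift}
Let $f$ be an $(n,\delta)$-chain on $\R^{nN}$. There are functions $f_u$ with Lipschitz gradients and average $f$ such that, along all trajectories, $\cM_t^{(i)}\subseteq\cK_k(\delta)$ whenever $k_t^{(i)}\le k<n$.
\end{lemma}
\begin{proof}
Write $\R^{nN}$ as an orthogonal sum of $N$-dimensional spaces $E_1,\dots,E_n$ with $e_j\in E_j$. Choose a basis $\{\nu_{j,u}\}_{u\in\cV}$ of $E_j$ with $\|\nu_{j,u}-e_j\|\le\delta$ for all $u$. For each $v\in\cV$, let $g_v$ be given by Lemma~\ref{lem:normal} with the data $\phi_{j,u}=N\mathbf 1_{\{u=v\}}\ip{\nu_{j,u}}{\nabla f}$. Set
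\[
f_v=g_v+f-\frac1N\sum_{w\in\cV}g_w .
\]
These functions average to $f$. On the hyperplane $\nu_{j,u}^\perp$, the derivative of $f-\frac1N\sum_wg_w$ along $\nu_{j,u}$ is zero. Therefore
\begin{equation}\label{eq:split}
\ip{\nu_{j,u}}{x}=0\quad\Longrightarrow\quad\ip{\nu_{j,u}}{\nabla f_v(x)}=N\mathbf 1_{\{u=v\}}\ip{\nu_{j,u}}{\nabla f(x)} .
\end{equation}
We prove by induction on $t$ that
\begin{equation}\label{eq:invariant}
\cM_t^{(i)}\perp\nu_{j,u}\qquad\text{for all }(j,u)\in([n]\times\cV)\setminus\cH_t^{(i)} .
\end{equation}
This is clear for $t=0$. Assume it at time $t$, and write $k=k_t^{(i)}$ and $v=v_t^{(i)}$. If $k\ge n$, the token holds all relevant shares and its local step needs no checking. Suppose that $k<n$, and let $x\in\cM_t^{(i)}$. By \eqref{eq:sandwich}, for every $k<j\le n$ the token lacks some share $(j,u)$. Hence
\[
|x_j|=|\ip{e_j-\nu_{j,u}}{x}|\le\delta\|x\| .
\]
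So $x\in\cK_k(\delta)$. In particular, \eqref{eq:invariant} implies the lemma.

Now take $(j,u)\notin\cH_t^{(i)}\cup\{(k+1,v)\}$. If $u\ne v$, then \eqref{eq:split} gives $\nabla f_v(x)\perp\nu_{j,u}$. If $u=v$, then $j\ge k+2$, so $\nu_{j,u}$ is orthogonal to $x,e_1,\dots,e_{k+1}$. By \eqref{eq:chain} and \eqref{eq:split}, again $\nabla f_v(x)\perp\nu_{j,u}$. Thus $\widetilde\cM_{t+1}^{(i)}\perp\nu_{j,u}$. A share that is absent from the union in \eqref{eq:shares} is absent from each of its terms, so the exchange preserves \eqref{eq:invariant}.
\end{proof}

Write $K=K^-$, which is positive for $\bar\epsilon\le\epsilon_0$. By Lemma~\ref{lem:lift}, it now suffices to find, in each class, an $(n,\delta)$-chain on $\R^{nN}$ with $n\ge K$ whose error exceeds $\epsilon$ on $\cK_{K-1}(\delta)$.

\subsection{The Non-Convex Instance}
The function $F:\R^n\to\R$ of Carmon et al.~\cite{carmon} has the following properties~\cite[Lemma~2]{arjevani}.
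\begin{compactenum}[(a)]
\item $F$ is $152$-smooth, $F(0)-\inf F\le12n$, and $\|\nabla F\|_\infty\le23$.
\item If $|z_j|\le1/2$ for all $j>k$, then $\partial_jF(z)=0$ for all $j>k+1$.
\item If $|z_n|\le1$, then some $j$ satisfies $|z_j|\le1$ and $|\partial_jF(z)|>1$.
\end{compactenum}
Take $n=K$, and regard $F$ as a function of the first $n$ coordinates of $\R^{nN}$. As in~\cite{carmon}, set
\[
R=230\sqrt n,\qquad\chi(x)=\sqrt{1+\|x\|^2/R^2},\qquad p(x)=x/\chi(x),\qquad\hat f(x)=F(p(x))+\|x\|^2/10 .
\]
Then $\|p\|\le R$, $\|\nabla F\|\le R/10$, and
\[
\nabla\hat f(x)=\chi^{-1}\big(I-pp^\top/R^2\big)\nabla F(p)+x/5 .
\]
By (b), $\hat f$ is an $(n,\delta)$-chain for $\delta=1/(2R)$. Differentiation gives $\|Dp\|\le1$ and $\|D^2p\|\le3\|x\|/(\chi^3R^2)+3\|x\|^3/(\chi^5R^4)\le6/R$. So the smoothness constant of $\hat f$ is at most $152+0.6+0.2<153$. Also, $\hat f$ is coercive and $\hat f(0)-\min\hat f\le12n$.

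Let $x\in\cK_{n-1}(\delta)$. If $\|x\|\ge R/2$, then $\|\nabla\hat f(x)\|\ge(1-2/\sqrt5)R/10>1/2$. Otherwise $\chi\le\sqrt5/2$ and $|\ip{p}{\nabla F(p)}|/R^2\le1/20$, and the index $j$ from (c) gives
\[
|\partial_j\hat f(x)|\ge\frac{2}{\sqrt5}\cdot\frac{19}{20}-\frac{\sqrt5}{10}>\frac12 .
\]
Finally, let $f(x)=(L\sigma^2/153)\hat f(x/\sigma)$ with $\sigma=306\sqrt\epsilon/L$. This is an $L$-smooth $(n,\delta)$-chain. Its initial gap is at most $7344\,n\epsilon/L\le\Delta$, and $\|\nabla f\|^2>\epsilon$ on $\cK_{K-1}(\delta)$.

\subsection{A Family of Convex Chains}
We smooth a maximum of affine functions, in the spirit of~\cite{drori,droritaylor}. Strict inequalities and one quadratic piece give the robustness that \eqref{eq:chain} requires.

\begin{lemma}\label{lem:envelope}
Let $\ell,R>0$, $a_j\ge b_j\ge0$, and $s_j=\sum_{l<j}b_le_l+a_je_j$ for $j\in[n]$. Suppose that
\begin{equation}\label{eq:offsets}
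h_j-h_{j+1}>a_j(a_j-b_j)/\ell\qquad\text{for all }j<n .
\end{equation}
Define
\[
\varphi(y)=\max\Big\{\|y\|^2-R,\ \max_{j\in[n]}\big(\ip{s_j}{y}+h_j\big)\Big\},\qquad g(x)=\min_y\Big\{\varphi(y)+\frac\ell2\|x-y\|^2\Big\}.
\]
Then $g$ is convex, coercive and $\ell$-smooth, and it is an $(n,\delta)$-chain for all small $\delta>0$.
\end{lemma}
\begin{proof}
The first three properties are standard for the Moreau envelope of a coercive convex function. At the minimizing $y$,
\[
\nabla g(x)=\ell(x-y)=2\alpha_0y+\sum_{p=1}^n\alpha_ps_p,
\]
where $\alpha$ is a probability vector supported on the pieces of $\varphi$ that are active at $y$. Hence
\begin{equation}\label{eq:prox}
y=\beta\Big(x-\frac1\ell\sum_{p=1}^n\alpha_ps_p\Big),\qquad\beta=\frac{\ell}{\ell+2\alpha_0}\in(0,1].
\end{equation}
If no affine piece is active, then $\nabla g(x)\in\spn\{x\}$. Otherwise $\|y\|^2-R\le\max_j(\ip{s_j}{y}+h_j)$. This confines $y$, and therefore $x$, to a bounded set that does not depend on $\delta$.

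In the latter case, let $x\in\cK_k(\delta)$ and $l>j=k+1$. The coordinates of $s_j-s_l$ are zero before $j$, equal to $a_j-b_j$ at $j$, and non-positive after $j$. Each $s_p$ has non-negative coordinates, and its $j$-th coordinate is at most $a_j$. So $\ip{s_j-s_l}{s_p}\le a_j(a_j-b_j)$. Moreover, $|\ip{s_l-s_j}{x}|\le M\delta$ with $M$ independent of $x$ and $\delta$. By \eqref{eq:prox} and \eqref{eq:offsets}, for small $\delta$,
\[
\ip{s_l-s_j}{y}\le M\delta+a_j(a_j-b_j)/\ell<h_j-h_l .
\]
Thus $\alpha_l=0$ for all $l>k+1$, and \eqref{eq:chain} follows from \eqref{eq:prox}.
\end{proof}

In the next two instances, the set of points with error at most $\epsilon$ is compact. If it misses $\cK_{K-1}(0)=\bigcap_{\delta>0}\cK_{K-1}(\delta)$, then it misses $\cK_{K-1}(\delta)$ for all small $\delta$. We therefore only need to consider points with $x_K=\dots=x_n=0$.

\subsection{The Convex Instance}
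Let $\theta=\theta_{K-1}\ge1$. By the minimality of $K$, there is $\xi\in(0,1)$ with $(1-\xi)LB^2/(2\theta^2)>\epsilon$. Take $n=K+1$, $\ell=L$, $R=B^2$, all $b_j=0$, and $a_n=h_n=0$. Let $\omega_j=\psi_j$ for $1\le j<K$ and $\omega_K=\theta$. For a number $h_K>0$ chosen below, set
\[
h_j=\frac{\psi_j}{\psi_j-1}\,h_{j+1}\quad(1\le j<K),\qquad a_j^2=\frac{(1-\xi)Lh_j}{\omega_j}\quad(1\le j\le K).
\]
Then $h_j-h_{j+1}\ge h_j/\omega_j>a_j^2/L$ for $j\le K$, so Lemma~\ref{lem:envelope} applies. Let $f=g$.

The identity $\psi_{k-1}^2=\psi_k^2-2\psi_k$ gives $(\psi_{k-1}^2+\psi_k)h_k=\psi_k^2h_{k+1}$ for $1\le k<K$. By induction, $\sum_{j<K}\psi_jh_j=\psi_{K-1}^2h_K$. For $x^\star=-\sum_{j\le K}(h_j/a_j)e_j$, equation \eqref{eq:theta} then yields
\[
\|x^\star\|^2=\frac{(\psi_{K-1}^2+\theta)h_K}{(1-\xi)L}=\frac{\theta(2\theta-1)h_K}{(1-\xi)L}.
\]
Choose $h_K$ so that this equals $B^2$. Since $\varphi\ge0$ and $\varphi(x^\star)=0$, the point $x^\star$ minimizes $f$, with value $0$. If $x_K=0$, keeping only the $K$-th affine piece gives
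\[
f(x)\ge h_K-\frac{a_K^2}{2L}\ge\frac{2\theta-1}{2\theta}\,h_K=(1-\xi)\frac{LB^2}{2\theta^2}>\epsilon .
\]

\subsection{The Strongly Convex Instance}
Let $\ell=L-\mu$ and $n\ge K$. Let $b=\sum_{j\le n}b_je_j$, where the $b_j>0$ are proportional to $\rho^j$ and $\|b\|=\mu B$. Take $a_j=\sqrt\kappa\,b_j$ for $j<n$ and $a_n=b_n$, so that $s_n=b$. Set
\[
\bar h_j=\frac{\kappa\rho\,b_j^2}{\ell(1-\rho^2)},\qquad h_j=\bar h_j+\frac{n-j}{n}\,\bar h_n .
\]
For $j<n$ we have $\bar h_j-\bar h_{j+1}=\kappa\rho b_j^2/\ell=a_j(a_j-b_j)/\ell$, so \eqref{eq:offsets} holds. The function $f=g+\frac\mu2\|\cdot\|^2$ is thus an $L$-smooth, $\mu$-strongly convex $(n,\delta)$-chain for small $\delta$.

Let $y^\star=-(\kappa/\ell)b$. Since $\sqrt\kappa-1=\rho/(1-\rho)$, for $j<n$ we have
\[
\ip{s_n-s_j}{y^\star}=\frac\kappa\ell\Big((\sqrt\kappa-1)b_j^2-\sum_{j<l\le n}b_l^2\Big)\ge\frac{\kappa b_j^2}{\ell}\Big(\frac{\rho}{1-\rho}-\frac{\rho^2}{1-\rho^2}\Big)=\bar h_j\ge h_j-h_n .
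\]
For large $R$, the $n$-th affine piece is therefore active at $y^\star$, and $b\in\partial\varphi(y^\star)$. It follows that $\nabla g(x^\star)=b$ at $x^\star=y^\star+b/\ell=-b/\mu$. Hence $x^\star$ minimizes $f$, and $\|x^\star\|=B$. If $x_K=\dots=x_n=0$, then
\[
f(x)-f(x^\star)\ge\frac\mu2\|x-x^\star\|^2\ge\frac{\mu B^2}2\cdot\frac{\rho^{2(K-1)}-\rho^{2n}}{1-\rho^{2n}} .
\]
The definition of $K^-$ gives $\frac12\mu B^2\rho^{2(K-1)}>\epsilon$, so the right-hand side exceeds $\epsilon$ for large $n$. This completes the proof of Theorem~\ref{thm:path}.

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:best}}\label{app:main}

\subsection{Reduction to the Growth of Levels}
Let $S_K^{\min}=\min_iS_K^{(i)}$ and $S_K^{\max}=\max_iS_K^{(i)}$. On the instance of Theorem~\ref{thm:path}, each of $T_\epsilon^{(i)}$, $T_\epsilon^{\rm best}$ and $T_\epsilon^{\rm mean}$ is at least $S_{K^-}^{\min}$. For the procedure of that theorem, each is at most $S_{K^+}^{\max}$.

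As $\bar\epsilon\to0$, we have $Q\to\infty$ and $K^\pm=\Theta(Q)$. For the two convex classes, $K^\pm=(1+o(1))Q$. This follows from \eqref{eq:theta} and from $\kappa^{-1/2}\le\ln(1/\rho)\le2\kappa^{-1/2}$, uniformly in $\kappa\ge2$. It therefore suffices to prove the following statement.

\begin{proposition}\label{prop:levels}
On the complete graph, $c\tau K\le\E S_K^{\min}\le\E S_K^{\max}\le C\tau K$ for all $K$ above a universal constant. Both expectations equal $(1+o(1))\tau K$ as $\tau\to\infty$ and $K\to\infty$.
\end{proposition}

We write
\[
\lambda=m/N,\qquad r=\ln(1+\lambda),\qquad q=1/(N-1).
\]
The inequalities $(\ln2)\min\{1,\lambda\}\le r\le\lambda$ and $\ln m\le\ln N+r$, together with $r\le\ln m$ for $m\ge2$, give
\begin{equation}\label{eq:taubounds}
\max\Big\{1,\ (\ln 2)\frac{\ln N}{r}\Big\}\le\tau\le1+\frac{2\ln N}{r}.
\end{equation}
In particular, $\tau\to\infty$ if and only if $N\to\infty$ and $1+\lambda=N^{o(1)}$. By concavity, $\ln(1+mq)\le Nqr$.

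We add independent uniform positions at time $-1$. Every iteration then begins with a fresh move of all tokens, and the estimates below hold conditionally on any past. We also note that \eqref{eq:shares} is monotone: adding shares or tokens cannot lower any later level.

\subsection{Lower Bound on the Time per Level}
Fix a node $u$ and start with no marked tokens. A token becomes \emph{marked} at the end of an iteration in which it is at $u$ or meets a marked token. A node is \emph{reached} when an already marked token visits it. Let $I_t$ be the number of marked tokens after $t$ iterations.

Given the moves of the marked tokens, each other token becomes marked with probability at most $(I_t+1)q$. Hence $\E[I_t+1]\le(1+mq)^t$, and
\begin{equation}\label{eq:firstmoment}
\sum_{t<s}\E I_t\le\frac{(1+mq)^s-1}{mq}.
\end{equation}
At most $\sum_{t<s}I_t$ nodes are reached in $s$ iterations. Let $\tau\to\infty$, and define
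\[
t_1=\Big\lfloor\frac{\ln(1+m/\ln N)}{\ln(1+mq)}\Big\rfloor,\qquad t_2=\Big\lfloor\frac{\ln(N/2)-\sqrt{\ln N}}{mq}\Big\rfloor,\qquad s=t_1+t_2 .
\]
By \eqref{eq:taubounds}, $(\ln\ln N)/r=o(\tau)$, so $s\ge(1-o(1))\tau$.

By \eqref{eq:firstmoment} and Markov's inequality, at least $\lceil N/2\rceil$ nodes are unreached after $t_1$ iterations, except with probability $2/\ln N$. Fix that many unreached nodes, and expose the subsequent token moves one at a time. While $j$ of these nodes remain unvisited, a move visits one of them with probability at most $jq$. So the number of moves needed stochastically dominates a sum of independent geometric variables with parameters $jq$, $1\le j\le\lceil N/2\rceil$. This sum has mean at least $\ln(N/2)/q$ and variance at most $2/q^2$. By Chebyshev's inequality, it is at most $mt_2$ with probability at most $2/\ln N$. Consequently,
\begin{equation}\label{eq:flood}
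\Pr(\text{all nodes are reached within }s\text{ iterations})\le\eta\triangleq4/\ln N .
\end{equation}

Let $J_t$ be the smallest $j$ such that some share $(j,u)$ is held by no token at time $t$. Then $J_0=1$, and all levels at time $t$ are below $J_t$. We divide time into trials. At the start of a trial, let $j=J_t$, choose such a node $u$, and restart the marking from $u$. The trial \emph{fails} and ends as soon as all nodes are reached, if this happens within $s$ iterations. Otherwise it \emph{succeeds} and ends after $s$ iterations.

Every holder of $(j,u)$ is marked, so a share $(j+1,w)$ can be created only when $w$ is reached. A successful trial therefore increases $J_t$ by at most one. In a failed trial, no token has level $j+1$ at the start of the last iteration. No share of index $j+2$ is created, so $J_t$ increases by at most two.

Let $b=\lfloor(K-1)/(1+\sqrt\eta)\rfloor$. By \eqref{eq:flood} and Markov's inequality, with probability at least $1-\sqrt\eta$ there are at most $\sqrt\eta\,b$ failures among the first $b$ trials. On this event, $J_t\le K$ at the end of these trials, and they last at least $(1-\sqrt\eta)bs$ iterations. Thus
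\[
\E S_K^{\min}\ge(1-\sqrt\eta)^2bs\ge(1-o(1))\tau K\qquad\text{as }\tau,K\to\infty .
\]
This also gives the uniform lower bound when $\tau$ and $K$ exceed a universal constant. For bounded $\tau$, it follows from $S_K^{\min}\ge K$.

\subsection{Spreading One Message}
Suppose that a message is held by $I\ge1$ tokens and is copied at every meeting. Let $\Phi=m/I-1$, and let $\Phi'$ be its value one iteration later.

\begin{lemma}\label{lem:spread}
Let $m\le N^2$.
\begin{compactenum}[(a)]
\item For a universal $c_0>0$, we have $\E\Phi'\le e^{-c_0r}\Phi$.
\item Fix $\gamma\in(0,1/4)$. If $\tau$ is large enough and $N^\gamma\le I\le N^{1-\gamma}$, then $\E\Phi'\le e^{-(1-\gamma)r}\Phi$.
\end{compactenum}
\end{lemma}
\begin{proof}
We may assume $U=m-I\ge1$. Fix $J$ of the holders, where $1\le J\le I$, and let $J_w$ of them be at node $w$. A non-holder at node $v$ meets one of them after the next move with probability
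\[
q\sum_{w\ne v}\big(1-(1-q)^{J-J_w}\big)\ge q\sum_{w\ne v}\Big(1-\frac{J_w}J\Big)\big(1-(1-q)^J\big)\ge(1-q)\big(1-(1-q)^J\big)\triangleq p_J .
\]
The first inequality uses the concavity of $z\mapsto1-(1-q)^z$. Taking $J=I$ and counting the remaining non-holders gives
\begin{equation}\label{eq:drift1}
\E\Phi'/\Phi\le1-p_I\le q+e^{-Iq}.
\end{equation}

For general $J$, the bound $1-(1-q)^J\ge Jq-\binom J2q^2$ gives $p_J\ge Jq(1-Jq)$. Let $Y$ count the non-holders that meet one of the $J$ tokens, so that $\E Y\ge Up_J$. Given the moves of the $J$ tokens, the meeting events are independent, each with probability at most $Jq$. Hence $\E Y^2\le(1+mJq)\E Y$. By the Cauchy--Schwarz inequality,
\[
\E\frac{Y}{I+Y}\ge\frac{(\E Y)^2}{\E[Y(I+Y)]}\ge\frac{Up_J}{I+1+mJq}.
\]
Since $\Phi'/\Phi\le1-\frac mU\cdot\frac Y{I+Y}$, we obtain
\begin{equation}\label{eq:drift2}
\E\Phi'/\Phi\le1-(1-Jq)\frac a{1+a},\qquad\text{where }a=\frac{mJq}{I+1}\ge\frac{\lambda J}{I+1}.
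\end{equation}

For (a), fix a large universal $\lambda_0$, and first let $\lambda\ge\lambda_0$. Since $\lambda\le N$, we have $q\le2/\lambda$. If $I\ge N\lambda^{1/3}$, then \eqref{eq:drift1} is at most $2/\lambda+e^{-\lambda^{1/3}}$. Otherwise take $J=\min\{I,\lceil N\lambda^{-1/3}\rceil\}$. Then $Jq\le4\lambda^{-1/3}$ and $a\ge\lambda^{1/3}/2$, so \eqref{eq:drift2} is at most $6\lambda^{-1/3}$. For large $\lambda_0$, both bounds are at most $e^{-r/4}$.

If $\lambda<\lambda_0$, take $J=\min\{I,\lfloor(N-1)/2\rfloor\}$. Then $Jq\le1/2$ and $J/I\ge1/(4\lambda_0)$, so $a\ge\lambda/(8\lambda_0)$. Now \eqref{eq:drift2} is at most $1-\lambda/(32\lambda_0)\le e^{-r/(32\lambda_0)}$.

For (b), take $J=I$. Then $Jq\le2N^{-\gamma}$ and $a\ge(1-N^{-\gamma})\lambda$. Using $\lambda\le(1+\lambda)r$, we get
\[
\E\Phi'/\Phi\le\frac{1+3N^{-\gamma}\lambda}{1+\lambda}\le\exp\big(-r+3N^{-\gamma}(1+\lambda)r\big).
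\]
Since $1+\lambda=N^{o(1)}$, we have $3N^{-\gamma}(1+\lambda)\le\gamma$ for large $\tau$.
\end{proof}

\subsection{Upper Bound for All $N$ and $m$}
First let $m\le N^2$. We always have $\Phi\le m$, and $\Phi\ge1/m$ while some token lacks the message. By Lemma~\ref{lem:spread}(a),
\begin{equation}\label{eq:broadcast}
\Pr\big(\text{some token lacks the message after }\lceil7\ln N/(c_0r)\rceil\text{ iterations}\big)\le m^2N^{-7}\le N^{-3}.
\end{equation}
A token that is not at $u$ moves to $u$ with probability $q$. So, for any fixed set of $m'$ tokens,
\begin{equation}\label{eq:cover}
\Pr(\text{some node is visited by none of them in }1+t\text{ iterations})\le Ne^{-m't/N}.
\end{equation}

Suppose that all tokens have level at least $k$. After $1+\lceil3\ln N/\lambda\rceil$ iterations, each share $(k+1,u)$ has a holder, except with probability $N^{-2}$. Apply \eqref{eq:broadcast} to these $N$ shares. With total probability at least $1-2N^{-2}\ge7/9$, all tokens then have level at least $k+1$. By \eqref{eq:taubounds}, this attempt lasts at most $C\tau$ iterations. Repeating unsuccessful attempts gives $\E S_K^{\max}\le C\tau K$.

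If $m>N^2$, apply this result to the first $N^2$ tokens. Since $\tau(N,N^2)\le3$, they all reach level $K$ in expected time at most $CK$. After two further moves, each is at any given node with probability at least $(N-2)q^2\ge3/(4N)$. They therefore occupy all nodes with probability at least $1-Ne^{-3N/4}>1/2$, in which case every token reaches level $K$. Repeating this step gives $\E S_K^{\max}\le CK+4$, which suffices because $\tau\ge1$.

\subsection{The Leading Constant in the Upper Bound}
The preceding argument waits for the last token at every level. For the sharp constant, we wait only for most tokens. Fix $\gamma\in(0,1/4)$ and let $\tau\to\infty$, so that eventually $\lambda\le N^\gamma$ and $m\le N^2$. Set
\[
d_0=1+\Big\lceil\frac{(1+\gamma)\ln N}{(1-2\gamma)\lambda}\Big\rceil,\qquad d_1=\Big\lceil\frac{3\gamma\ln N}{c_0r}\Big\rceil,\qquad d_2=\Big\lceil\frac{\ln m}{(1-\gamma)r}\Big\rceil .
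\]
Let a message start at one token, and let $I_t$ and $\Phi_t$ describe it after $t$ iterations. Let $W$ be the fraction of tokens that lack it after $2d_1+d_2$ iterations. We claim that
\begin{equation}\label{eq:most}
\E W\le3N^{-\gamma}.
\end{equation}
Note that $W\le\Phi_tI_t/m\le\Phi_t$ for every $t\le2d_1+d_2$, and that $\E\Phi_{d_1}\le mN^{-3\gamma}$ by Lemma~\ref{lem:spread}(a). Three events cover all cases.
\begin{compactenum}[(i)]
\item If $I_{d_1}<N^\gamma$, then $W\le N^\gamma\Phi_{d_1}/m$. This event contributes at most $N^{-2\gamma}$ to $\E W$.
\item If $I_{d_1}\ge N^\gamma$ and $I_{d_1+d_2}\le N^{1-\gamma}$, consider $\Phi_t\mathbf 1\{I_{d_1}\ge N^\gamma,\,I_t\le N^{1-\gamma}\}$ for $t\ge d_1$. As $I_t$ is non-decreasing, Lemma~\ref{lem:spread}(b) shows that its expectation contracts by $e^{-(1-\gamma)r}$ per iteration. The contribution is at most $\E\Phi_{d_1}/m\le N^{-3\gamma}$.
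\item If $I_{d_1+d_2}>N^{1-\gamma}$, then $\Phi_{d_1+d_2}\le\lambda N^\gamma\le N^{2\gamma}$. By Lemma~\ref{lem:spread}(a), applied to the last $d_1$ iterations, the contribution is at most $N^{-\gamma}$.
\end{compactenum}
This proves \eqref{eq:most}.

Now suppose that a set $A$ of at least $(1-\gamma)m$ tokens has level at least $k$. Consider a block made of a \emph{visiting stage} of $d_0$ iterations, a gap of three iterations, and a \emph{spreading stage} of $2d_1+d_2$ iterations. By \eqref{eq:taubounds}, its length is at most $(1+C\gamma)\tau+C$. Let $\cP_i$ be the set of tokens $j$ such that a message held by $j$ at the start of the spreading stage reaches $i$ by its end. Call $i$ \emph{served} if every node is visited by a token of $A\cap\cP_i$ during the visiting stage. A served token ends the block with level at least $k+1$.

The matrix $P$ acts as multiplication by $-q$ on vectors with zero sum. So three moves bring each token within total variation distance $q^3$ of the uniform distribution. Up to an error $mq^3=o(1)$ in probability, we may therefore treat the two stages as independent.

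Under independence, \eqref{eq:most} and Markov's inequality give
\[
\frac1m\sum_i\Pr\big(|\cP_i|<(1-\gamma)m\big)\le3N^{-\gamma}/\gamma .
\]
Condition on the spreading stage. If $|\cP_i|\ge(1-\gamma)m$, then $A\cap\cP_i$ is a fixed set of at least $(1-2\gamma)m$ tokens. By \eqref{eq:cover}, token $i$ is then served except with probability $N^{-\gamma}$. So the expected fraction of unserved tokens is $o(1)$. With probability $1-o(1)$, at least $(1-\gamma)m$ tokens end the block with level at least $k+1$.

This estimate is uniform in $k$ and in the past. Levels never decrease, so an unsuccessful block can be repeated. In expectation, $(1+o(1))K$ blocks thus suffice to bring at least $(1-\gamma)m$ tokens to level $K$. By \eqref{eq:broadcast}, the other tokens follow in expected time at most $C\tau$. Hence
\[
\E S_K^{\max}\le(1+C\gamma+o(1))\tau K+C\tau .
\]
Letting $\tau,K\to\infty$ and then $\gamma\to0$ completes the proof of Proposition~\ref{prop:levels}.

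\section{Proof of Proposition~\ref{prop:quad}}\label{app:quad}
We use the quadratics in the proofs of~\cite[Theorems~2.1.7 and~2.1.13]{nesterov}, scaled so that $\|x^\star\|=B$. Each is a sum of non-negative multiples of the terms $(x_j-x_{j+1})^2$ and $x_j^2$, plus a linear term in $x_1$. At points supported on the first $k$ coordinates, the gaps are at least
\[
\frac{3LB^2}{32(k+1)^2}\qquad\text{and}\qquad\frac{\mu B^2}2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k},
\]
respectively, where the first function is chosen for the given $k$. Both exceed $\epsilon$ for $k=\lfloor cQ\rfloor$.

As in~\cite{scaman,even,yeh}, give the terms $(x_j-x_{j+1})^2$ with odd $j$ to one node and all remaining terms to a second node, each multiplied by $N$. The other nodes hold the zero function. The largest coordinate present in any memory then grows by at most one per iteration.

Suppose that it currently equals $j$, and start the marking of Appendix~\ref{app:main} from the node that reveals coordinate $j+1$. Coordinate $j+2$ cannot appear until the other designated node is reached. Let $s$ be the largest integer with $(1+mq)^s\le1+m/2$. By \eqref{eq:firstmoment}, that node is reached within $s$ iterations with probability at most $q\sum_{t<s}\E I_t\le1/2$. So every two coordinates take expected time at least
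\[
\frac{s+1}2\ge\frac{\ln(1+m/2)}{3r}\ge c\,\frac{1+\ln m}{r}\ge c\,\tau_0 .
\]
Summing over $\lfloor k/2\rfloor$ pairs of coordinates proves the claim.

\section{Proof of Corollary~\ref{cor:graphs}}\label{app:graphs}
By Theorem~\ref{thm:path}, it suffices to estimate the time to reach level $K$ for $K\ge6$.

We first consider a uniform stationary distribution. Each increase of the maximum level requires new visits to all $N$ nodes, and so takes at least $\max\{1,1/\lambda\}$ iterations. Hence $S_K^{\min}\ge K\max\{1,1/\lambda\}$. Let $s=\lfloor\ln m/(2r)\rfloor$. If $s=0$, then $\tau_0\le3\max\{1,1/\lambda\}$ and we are done. Otherwise, divide time into blocks of $s$ iterations. At every fixed time, the token positions are independent and uniform.

For one block, let $Z$ be the maximum level obtained by running \eqref{eq:shares} from empty sets. By \eqref{eq:sandwich} and monotonicity, the true maximum level increases by at most $1+Z$ in this block. Also, $Z\le s\min\{1,\lambda\}\le\ln m/(2\ln2)$.

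Start the marking from a fixed node $u$ at the beginning of the block. A marked token is the last in a sequence of $l\ge1$ distinct tokens, where the first visits $u$ and each later one meets its predecessor, at strictly increasing times. For given tokens and times, this has probability $N^{-l}$. Indeed, the last token is uniform given the trajectories of the others, so we can remove it and continue by induction. Therefore
\[
\E I_t\le\sum_{l\ge1}\binom tl\lambda^l\le(1+\lambda)^t .
\]
If $Z\ge2$, all nodes are reached, so $\sum_{t<s}I_t\ge N$. Thus $\Pr(Z\ge2)\le(1+\lambda)^s/m\le m^{-1/2}$, and
\[
\E Z\le1+\frac{\ln m}{2\sqrt m\,\ln2}\le2 .
\]
After $\lfloor K/6\rfloor$ blocks, the expected maximum level is at most $K/2$. Markov's inequality gives $\E S_K^{\min}\ge\frac12\lfloor K/6\rfloor s\ge cK\ln m/r$. Together with the first bound, this yields $\E S_K^{\min}\ge c\,\tau_0K$.

We next consider $m=1$. The level increases exactly when the token has visited all nodes since the previous increase. Each such sweep has expected length at most $t_{\rm cov}$. Two consecutive sweeps contain a visit to the worst starting node, followed by visits to all nodes. By the strong Markov property, their expected total length is at least $t_{\rm cov}$. Hence $\lfloor K/2\rfloor t_{\rm cov}\le\E S_K^{(1)}\le Kt_{\rm cov}$, which proves the second part.

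\end{document}
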